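\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathscr G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\sL}{\mathsf L}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\bQ}{\overline Q}

\title{The Vanishing Viscosity Limit of Mean Field Games on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
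We let the viscosity $\eps$ tend to zero in finite horizon mean field games on a network with general Kirchhoff conditions. The Hamiltonian is convex, Lipschitz continuous and coercive. The coupling has a continuous nonlocal part, which must be monotone if it distinguishes the edges at a vertex, and a nondecreasing local part $F_\eps(m)$. Along subsequences, the densities converge weakly to a variational equilibrium of a first order game. Its energy contains an explicit function of the Dirac masses at each vertex, determined by the Kirchhoff conditions and by the values of $F_\eps$ at densities of order $1/\eps$. This term vanishes for a fixed unbounded local coupling. If $F_\eps\to0$ pointwise, the limit is an equilibrium in trajectories, in which the cost of waiting at a vertex may depend on the mass waiting there. For $F_\eps(m)=\delta_\eps m$, the transition takes place when $\delta_\eps$ is of order $\eps$.
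\end{abstract}

\section{Introduction and main results}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL}, have been studied on networks from two points of view. In the stochastic theory, the agents diffuse along the edges and the value function satisfies Kirchhoff conditions. Stationary problems were treated in \cite{CM,ADLT0}, and in \cite{BC} for sticky vertices. Achdou, Dao, Ley and Tchou \cite{ADLT} solved the finite horizon problem with general Kirchhoff coefficients, for which the density jumps at the vertices. In the deterministic theory of Achdou, Mannucci, Marchi and Tchou \cite{AMMT}, there are no Kirchhoff coefficients. The agents may stop at a vertex, where they form a Dirac mass, and the cost of waiting there is one of the data. Stationary deterministic models are related to Wardrop equilibria in \cite{ABGR}.

The present work determines which deterministic games are limits of the stochastic ones, and what remains of the Kirchhoff conditions in the limit.

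For a single Hamilton-Jacobi equation, the answer is known. The vanishing viscosity limit was studied in \cite{CMS,LS}, and with error estimates in \cite{Morfe}. For quasi-convex Hamiltonians, Imbert and Nguyen \cite{IN} showed that the Kirchhoff condition reduces to a flux limiter in the sense of \cite{IM}, that is, to a cost for waiting at the vertex. For MFGs without vertices, we refer to \cite{CGPT} for local couplings and to \cite{CG} for nonlocal ones. To our knowledge, the limit has not been identified for MFGs on networks.

The limit is not obtained by inserting the flux limiter of \cite{IN} into a first order MFG system. The agents who benefit from the Kirchhoff condition stay in a layer of width $\eps$ around the vertex, where their density is of order $1/\eps$. A congestion cost which is negligible everywhere else is therefore felt in this layer. We compute the resulting vertex term explicitly, for Lipschitz continuous, convex and coercive Hamiltonians and nondecreasing local couplings. It is in general a nonlinear function of the mass at the vertex, even on an interval with Neumann conditions.

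The proofs use the variational structure of MFGs \cite{LL,CGPT} and Minty's method \cite{Minty}. The lower bound in the layers comes from a chain rule argument in the spirit of Modica's treatment of boundary energies \cite{Modica}.

The rest of this section contains the setting and the statements. Section~\ref{sec:cell} solves the stationary problem in the layer. Sections~\ref{sec:low} and~\ref{sec:up} contain a lower and an upper bound for the energy. The main results are proved in Section~\ref{sec:proofs}, which ends with an explicit example. The classical results that we use are stated in Appendix~\ref{app}.

\subsection{Networks and function spaces}

The network $\Gamma\subset\R^d$ is a connected union of finitely many segments $\Gamma_\alpha$, $\alpha\in\cA$, which meet only at their endpoints, the vertices $\nu_i$, $i\in I$. We set $\cA_i=\{\alpha:\nu_i\in\Gamma_\alpha\}$. Each edge is identified with $[0,\ell_\alpha]$ by arclength, and $\partial$ is the corresponding derivative. Reversing an edge only changes the signs of velocities, fluxes and derivatives. \emph{Whenever we work near a vertex, the adjacent edges are oriented away from it}, so that $x$ is the distance to the vertex.

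Let $\hG$ be the disjoint union of the closed edges, and $\nu_{i\alpha}$ the copy of $\nu_i$ in $\Gamma_\alpha$. A function of $C(\hG)$ may jump at the vertices. Let $\cM$ be the set of finite nonnegative measures on $\hG$, with the weak topology. On sets of bounded mass, it is induced by
\[
\mathbf d(m,m')=\sup\Big\{\int\psi\,d(m-m'):\ |\psi|\le1,\ \psi\text{ is $1$-Lipschitz on each edge}\Big\}.
\]
For $m\in\cM$, we write $m=m^{ac}dx+m^{s}$ for the Lebesgue decomposition, and
\[
M_i=(M_{i\alpha})_{\alpha\in\cA_i},\qquad M_{i\alpha}=m(\{\nu_{i\alpha}\}),\qquad |M_i|=\sum_\alpha M_{i\alpha}.
\]
Thus $m$ records how the mass at a vertex is shared among the edges. Its \emph{projection} on $\Gamma$ only retains $|M_i|$.

We fix positive numbers $\mu_\alpha$ and $\gamma_{i\alpha}$ such that $p_{i\alpha}=\gamma_{i\alpha}\mu_\alpha$ satisfies $\sum_{\alpha\in\cA_i}p_{i\alpha}=1$. Following \cite{ADLT}, $V$ is the space of continuous functions on $\Gamma$ which are $H^1$ on each edge, and $W$ is the space of functions $n$ which are $H^1$ on each edge and such that $n(\nu_{i\alpha})/\gamma_{i\alpha}$ does not depend on $\alpha\in\cA_i$. We fix a positive function $\varphi\in W$, smooth on each closed edge.

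\subsection{The MFG system and the running assumptions (H)}

The parameter $\eps$ runs along a sequence tending to $0$. We consider
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tv-\eps\mu_\alpha\partial^2v+H(x,\partial v)=\cG[m(t)](x)+F_\eps(m)&\text{in each edge},\\
\partial_tm-\eps\mu_\alpha\partial^2m-\partial\big(m\,\partial_pH(x,\partial v)\big)=0&\text{in each edge},\\
v(t)\in V,\quad\sum_{\alpha\in\cA_i}p_{i\alpha}\,\partial v(\nu_{i\alpha},t)=0,&i\in I,\\
m(t)\in W,\quad\sum_{\alpha\in\cA_i}\big(\eps\mu_\alpha\partial m+m\,\partial_pH(\cdot,\partial v)\big)(\nu_{i\alpha},t)=0,&i\in I,\\
v(T)=v_T,\quad m(0)=m_0 .
\end{cases}
\end{equation}
The following assumptions, referred to as (H), hold throughout.

\medskip\noindent
(Hamiltonian) On $\Gamma_\alpha$, $H(x,p)=\max_{a\in A_\alpha}\{-ap-L(x,a)\}$, where $A_\alpha$ is a compact interval and $[-c_0,c_0]\subset A_\alpha\subset[-C_0,C_0]$ with $c_0>0$. On $\Gamma_\alpha\times A_\alpha$, the function $L$ is continuous, nonnegative, Lipschitz in $x$ and strictly convex in $a$. Moreover $H$ is $C^1$ on $\Gamma_\alpha\times\R$. No relation between different edges is required.

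\medskip\noindent
(Data) $v_T\in V$, and $m_0\in C(\hG)$ is a probability density.

\medskip\noindent
(Nonlocal coupling) $\cG=\cG_1+\cG_2$, where $\cG_k:\cM\to C(\hG)$ is continuous and $\|\cG_k[m]\|_\infty\le C_0(1+m(\hG))$. The function $\cG_1[m]$ depends only on the projection of $m$ on $\Gamma$, and $\cG_2$ is monotone:
\[
\int(\cG_2[m]-\cG_2[m'])\,d(m-m')\ge0\qquad\text{for all }m,m'\in\cM.
\]
For instance, $\cG_2[m]$ may be, on each edge, a nondecreasing Lipschitz function of the load $m(\Gamma_\alpha)$.

\medskip\noindent
(Local coupling) Each $F_\eps:\R_+\to\R_+$ is nondecreasing and Lipschitz continuous, and
\begin{equation}\label{twoscale}
F_\eps(m)\to F(m)<\infty\quad\text{for all }m\ge0,\qquad F_\eps(r/\eps)\to P(r)\in[0,\infty]\quad\text{for all }r>0 .
\end{equation}

By Helly's theorem, \eqref{twoscale} holds along a subsequence as soon as $\sup_\eps F_\eps(m)<\infty$ for each $m$. Let $\Phi_\eps$ and $\Phi$ be the primitives of $F_\eps$ and $F$ which vanish at $0$, and let $F_\infty=\sup F$. Then $P\ge F_\infty$, and we set
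\[
Q=P-F_\infty\ \text{ if }F_\infty<\infty,\qquad Q\equiv\infty\ \text{ if }F_\infty=\infty,\qquad \bQ(r)=\frac1r\int_0^rQ .
\]
We use the convention $0\cdot\infty=0$.

For each $\eps$, \cite[Theorem 1.11]{ADLT} provides a weak solution $(v^\eps,m^\eps)$ of \eqref{mfg}, and we fix any such solution. This means that $v^\eps\in C([0,T];V)$, that $\partial_tv^\eps$ and $\partial^2v^\eps$ are square integrable on each edge, that
\begin{equation}\label{class}
m^\eps\in L^2(0,T;W)\cap C([0,T];L^2(\Gamma)),\qquad\partial_tm^\eps\in L^2(0,T;V'),
\end{equation}
that $m^\eps(t)$ is a probability density, and that the two equations hold when tested against $W$ and $V$ respectively.

\subsection{Formal derivation of the vertex term}

A pair $(m,w)$ is called \emph{admissible} on $\Gamma_\alpha$ if $m\ge0$ and $w\in mA_\alpha$. For such pairs, we set $\sL(x,m,w)=mL(x,w/m)$, with $\sL(x,0,0)=0$. This function is convex and positively homogeneous, hence subadditive. We denote by $L_{i\alpha}$, $\sL_{i\alpha}$, $H_{i\alpha}$ the functions $L$, $\sL$, $H$ frozen at $x=\nu_{i\alpha}$.

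Suppose that $m^\eps\approx\eps^{-1}\rho_\alpha(x/\eps)$ on $\Gamma_\alpha$ near $\nu_i$, and let $a$ be the drift. The two terms of the flux $am^\eps-\eps\mu_\alpha\partial m^\eps$ are of order $1/\eps$ and must cancel, so that $a\rho_\alpha=\mu_\alpha\rho_\alpha'$. An agent in the layer pays $L_{i\alpha}(a)$, whereas an agent at rest just outside the layer pays $L_{i\alpha}(0)$. Taking congestion into account, the energy saved by the layer per unit time is
\begin{equation}\label{gain}
\cD_i(\rho)=\sum_{\alpha\in\cA_i}\int_0^\infty\Big(\rho_\alpha L_{i\alpha}(0)-\sL_{i\alpha}(\rho_\alpha,\mu_\alpha\rho_\alpha')-\rho_\alpha\bQ(\rho_\alpha)\Big)dz .
\end{equation}
We shall see that its supremum, under the jump conditions of $W$ and the constraints $\int\rho_\alpha\le M_\alpha$, is the following function.

\begin{defn}[vertex term]
For $y\in[0,\infty]$ and $\beta,M\in\R_+^{\cA_i}$, set
\begin{align}
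q_{i\alpha}(y)&=\inf\Big\{\frac{L_{i\alpha}(-s)-L_{i\alpha}(0)+y}{s}:\ s>0,\ -s\in A_\alpha\Big\},\label{q}\\
R_i(\beta)&=\int_0^\infty\Big(\sum_{\alpha\in\cA_i}p_{i\alpha}\,q_{i\alpha}\big(\beta_\alpha+\bQ(\gamma_{i\alpha}c)\big)\Big)^-dc\ \in[0,\infty],\label{R}\\
D_i(M)&=\min_{\beta\ge0}\big\{\beta\cdot M+R_i(\beta)\big\},\label{D}
\end{align}
where $z^\pm=\max(\pm z,0)$.
\end{defn}

\subsection{Definition of the limit game and main results}

\begin{defn}[flows]
A \emph{flow} is a pair $(m,J)$, where $t\mapsto m(t)\in\cM$ is measurable with bounded mass and $J(t)=a(\cdot,t)m(t)$. The velocity $a$ is Borel, takes its values in $A_\alpha$ on $\Gamma_\alpha$ and vanishes at the points $\nu_{i\alpha}$. We require that, for some nonnegative initial density $m^0\in C(\hG)$ and some terminal measure $m^T$ on $\Gamma$,
\begin{equation}\label{cont}
\int\psi(T)\,dm^T-\int\psi(0)m^0dx=\int_0^T\!\!\int\big(\partial_t\psi\,dm(t)+\partial\psi\,dJ(t)\big)dt
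\end{equation}
for all $\psi\in C(\Gamma\times[0,T])$ which are $C^1$ on each $\Gamma_\alpha\times[0,T]$. The \emph{energy} of the flow is
\[
\cE(m,J)=\int_0^T\cS(m(t),J(t))\,dt+\int v_T\,dm^T,
\]
where
\[
\cS=\cS_0-\sum_{i\in I}D_i(M_i),\qquad
\cS_0(m,am)=\int L(x,a)\,dm+\int\Phi(m^{ac})\,dx+F_\infty\,m^s(\hG).
\]
\end{defn}

The flows form a convex cone, on which $\cE$ is convex. We write $\langle f,m\rangle=\int_0^T\int f\,dm(t)\,dt$.

\begin{defn}[variational equilibria]
A \emph{variational equilibrium} is a triple $(m,J,u)$, where $(m,J)$ is a flow of finite energy with initial density $m_0$, $u\in L^1(\Gamma)$, and
\begin{equation}\label{VI}
\cE(m,J)\le\cE(n,J')+\langle\cG[m],n-m\rangle-\int u\,(n^0-m_0)\,dx\qquad\text{for every flow }(n,J').
\end{equation}
\end{defn}

The competitors with $n^0=m_0$ give the usual variational formulation of a first order MFG. The other ones express that $u(x)$ is the cost of an agent starting from $x$.

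We set $w^\eps=-m^\eps\partial_pH(x,\partial v^\eps)$ and, for admissible pairs of functions,
\[
\cS^\eps(m,w)=\int_\Gamma\big(\sL(x,m,w)+\Phi_\eps(m)\big)dx,\qquad
\cE^\eps(m,w)=\int_0^T\cS^\eps(m(t),w(t))\,dt+\int_\Gamma v_T\,m(T)\,dx .
\]

\begin{thm}\label{thm1}
Under assumptions (H), the following holds.
\begin{itemize}
\item[(i)] (Convergence) Every subsequence has a further subsequence along which, in the weak sense of measures, $m^\eps\to m$ on $\hG\times[0,T]$, $w^\eps\to J$ away from the vertices, and $v^\eps(0)\to u$, where $(m,J,u)$ is a variational equilibrium. Moreover $\cE^\eps(m^\eps,w^\eps)\to\cE(m,J)$.
\item[(ii)] (Uniqueness) Suppose that $\cG_1=0$, and either that $\cG_2$ is strictly monotone or that $F$ is strictly increasing and unbounded. Then $(m,J)$ is unique, and the whole sequence $m^\eps$ converges.
\item[(iii)] (Strong convergence) If $F_\eps'\ge c$ for some $c>0$ independent of $\eps$, then the convergence of $m^\eps$ in (i) holds in $L^2(\Gamma\times(0,T))$.
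\end{itemize}
\end{thm}

\begin{rem}
Suppose that $F_\eps=F$ does not depend on $\eps$. If $F$ is unbounded, then $Q\equiv\infty$ and $D_i=0$: the limit problem depends neither on $\gamma_{i\alpha}$ nor on $\mu_\alpha$. If $F$ is bounded, then $Q=0$ and
\begin{equation}\label{D0}
D_i(M)=\min\Big\{\beta\cdot M:\ \beta\ge0,\ \sum_\alpha p_{i\alpha}q_{i\alpha}(\beta_\alpha)\ge0\Big\},
\end{equation}
in which the Kirchhoff coefficients remain.
\end{rem}

When $F=0$, congestion acts only through the vertex term, and the limit can be described by individual trajectories. A \emph{trajectory} is a Lipschitz path $\xi:[0,T]\to\Gamma$ such that $\dot\xi\in A_\alpha$ a.e.\ when $\xi$ lies inside $\Gamma_\alpha$. Given a running cost $f$ and waiting costs $\Lambda_i$, its cost is
\begin{equation}\label{pathcost}
\mathcal J(\xi)=\int_{\{\xi(t)\text{ is not a vertex}\}}\big(L(\xi,\dot\xi)+f(\xi,t)\big)dt+\sum_{i\in I}\int_{\{\xi(t)=\nu_i\}}\Lambda_i(t)\,dt+v_T(\xi(T)),
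\end{equation}
and the value is $U(x)=\inf\{\mathcal J(\xi):\xi(0)=x\}$.

\begin{thm}\label{thm2}
Assume (H) with $F=0$. Let $(m,J,u)$ be a limit given by Theorem~\ref{thm1} and let $f(\cdot,t)=\cG[m(t)]$. There exist bounded measurable functions $\beta_i(t)$, which achieve the minimum in $D_i(M_i(t))$ for a.e.\ $t$, such that the following holds with the waiting costs
\begin{equation}\label{Lambda}
\Lambda_i(t)=\min_{\alpha\in\cA_i}\big\{L_{i\alpha}(0)+f(\nu_{i\alpha},t)-\beta_{i\alpha}(t)\big\}.
\end{equation}
\begin{itemize}
\item[(i)] There is a probability measure, concentrated on optimal trajectories for \eqref{pathcost}, whose marginal at a.e.\ time $t$ is the projection of $m(t)$.
\item[(ii)] For a.e.\ $t$, $M_{i\alpha}(t)=0$ unless $\alpha$ achieves the minimum in \eqref{Lambda}.
\item[(iii)] $u=U$ a.e.\ in $\{m_0>0\}$.
\end{itemize}
\end{thm}

The limit is thus a relaxed equilibrium of the type studied in \cite{AMMT}, with a flux limiter $-\Lambda_i(t)$ which is coupled to the Dirac mass at $\nu_i$.

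\begin{cor}\label{cor}
Assume (H) with $F_\eps(m)=\delta_\eps m$, where $\delta_\eps\to0$ and $\delta_\eps/\eps\to\sigma\in[0,\infty]$. Then Theorem~\ref{thm2} applies with $Q(r)=\sigma r$. For a.e.\ $t$ such that $M_i(t)\ne0$,
\begin{align*}
\Lambda_i(t)&=-\min\Big\{\max_\alpha\big(H_{i\alpha}(q_\alpha)-f(\nu_{i\alpha},t)\big):\ \sum_\alpha p_{i\alpha}q_\alpha\ge0\Big\}&&\text{if }\sigma=0,\\
\Lambda_i(t)&=\min_\alpha\big(L_{i\alpha}(0)+f(\nu_{i\alpha},t)\big)&&\text{if }\sigma=\infty .
\end{align*}
\end{cor}

The first formula corresponds to the effective flux limiter of \cite{IN}, and the second one to the minimal flux limiter of \cite{IM}. A vanishing congestion with $\delta_\eps\gg\eps$ is therefore enough to remove the Kirchhoff coefficients from the limit. For $0<\sigma<\infty$, the example of Section~\ref{sec:example} has the waiting cost
\[
\Lambda(t)=\frac{b^2}2-\frac12\Big[\Big(b-\frac{\sigma|M(t)|}{2N}\Big)^+\Big]^2,
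\]
which moves from the first value to the second one as the vertex fills up.

We do not obtain rates of convergence. The value functions are only shown to converge weakly, at the initial time.

\section{Preliminary: the stationary problem in the layer}\label{sec:cell}

We fix a vertex and drop the index $i$, so that $L_\alpha$ stands for $L_{i\alpha}$. For $0\le y<\infty$, the set $\{q:H_\alpha(q)\le y-L_\alpha(0)\}$ is described by the inequalities $-aq\le L_\alpha(a)-L_\alpha(0)+y$, $a\in A_\alpha$. It contains the opposite of any subgradient of $L_\alpha$ at $0$, so it is a nonempty interval, and its largest element is $q_\alpha(y)$. Hence
\begin{equation}\label{key}
L_\alpha(a)\ge L_\alpha(0)-y-a\,q_\alpha(y)\qquad\text{for all }a\in A_\alpha,\ 0\le y<\infty .
\end{equation}
By \eqref{q}, $q_\alpha$ is concave, continuous and increasing on $\R_+$, and $q_\alpha(y)\ge q_\alpha(0)+y/C_0$. It follows that $R$ is convex, nonincreasing and lower semicontinuous. Moreover, there is a constant $K$, common to all vertices, such that
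\begin{equation}\label{K}
\sum_\alpha p_\alpha q_\alpha(y_\alpha)\ge0\qquad\text{whenever }y\ge0\text{ and }\max_\alpha y_\alpha\ge K .
\end{equation}
Thus the minimum in \eqref{D} is achieved in $[0,K]^{\cA_i}$. The function $D$ is concave, nondecreasing and Lipschitz continuous, and
\begin{equation}\label{Dbound}
0\le D(M)\le K\min_\alpha M_\alpha .
\end{equation}

\begin{defn}
A \emph{profile} is a family $\rho=(\rho_\alpha)_{\alpha\in\cA_i}$ of integrable Lipschitz functions on $\R_+$ such that $(\rho_\alpha,\mu_\alpha\rho_\alpha')$ is admissible a.e., and $\rho_\alpha(0)=\gamma_\alpha c$ for some $c\ge0$ independent of $\alpha$. If $\rho\ne0$, we also require that $Q(r)<\infty$ for some $r>\max_\alpha\|\rho_\alpha\|_\infty$.
\end{defn}

The profiles form a convex set, on which the functional $\cD$ in \eqref{gain} is concave.

\begin{prop}\label{prop:cell}
For all $M\in\R_+^{\cA_i}$, $\ D(M)=\sup\{\cD(\rho):\rho\text{ is a profile},\ \int\rho_\alpha\le M_\alpha\text{ for all }\alpha\}$.
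\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Let $\widetilde D(M)\ge0$ be the supremum. For $\beta\ge0$, set
\[
S_\beta(c)=\sum_\alpha p_\alpha q_\alpha\big(\beta_\alpha+\bQ(\gamma_\alpha c)\big),
\]
a nondecreasing function of $c$. For a nonzero profile, apply \eqref{key} with $y=\beta_\alpha+\bQ(\rho_\alpha)$. Since $\rho_\alpha$ tends to $0$ at infinity,
\[
\cD(\rho)-\beta\cdot\!\int\rho\ \le\ \sum_\alpha\mu_\alpha\int_0^\infty\rho_\alpha'\,q_\alpha\big(\beta_\alpha+\bQ(\rho_\alpha)\big)dz=-\int_0^cS_\beta\ \le\ R(\beta).
\]
Hence $\widetilde D\le D$. By \eqref{Dbound}, equality holds if some $M_\alpha$ vanishes.

Suppose that all $M_\alpha$ are positive. The concave nondecreasing function $\widetilde D$ has a supergradient $\beta\ge0$ at $M$, so that $\widetilde D(M)-\beta\cdot M\ge\cD(\rho)-\beta\cdot\int\rho$ for every profile. It suffices to prove that the supremum of the right hand side is at least $R(\beta)$. Let $c_*=\sup\{c:S_\beta(c)<0\}$. If this set is empty, then $R(\beta)=0$ and $\rho=0$ is suitable. Otherwise, take $0<c<c_*$. Then $Q$ is finite at some point larger than $\max_\alpha\gamma_\alpha c$. For $0<\eta\le c_0$ and $0<r\le\gamma_\alpha c$, let $s_\alpha(r)$ be the smallest minimizer in
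\[
q^\eta_\alpha(r)=\min\Big\{\frac{L_\alpha(-s)-L_\alpha(0)+\beta_\alpha+\bQ(r)}s:\ s\ge\eta,\ -s\in A_\alpha\Big\}.
\]
Let $\rho_\alpha$ be the inverse of the function $r\mapsto\int_r^{\gamma_\alpha c}\mu_\alpha\,dr'/(r's_\alpha(r'))$. Then $\rho_\alpha(0)=\gamma_\alpha c$ and $\mu_\alpha\rho_\alpha'=-s_\alpha(\rho_\alpha)\rho_\alpha$, so $\rho$ is a profile. The change of variable $r=\rho_\alpha(z)$ gives
\[
\cD(\rho)-\beta\cdot\!\int\rho=-\sum_\alpha\mu_\alpha\int_0^{\gamma_\alpha c}q_\alpha^\eta(r)\,dr .
\]
As $\eta\downarrow0$, this tends to $-\int_0^cS_\beta$, which tends to $R(\beta)$ as $c\uparrow c_*$.
\end{proof}

\section{Compactness and the lower bound}\label{sec:low}

\begin{defn}
A \emph{viscous flow} is a pair of functions $(n,\omega)$, admissible a.e., such that $n$ has the regularity \eqref{class} and
\begin{equation}\label{viscflow}
\langle\partial_tn,\psi\rangle_{V',V}=\int_\Gamma(\omega-\eps\mu\,\partial n)\,\partial\psi\,dx\qquad\text{for all }\psi\in V\text{ and a.e. }t .
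\end{equation}
\end{defn}

The pair $(m^\eps,w^\eps)$ is a viscous flow starting from $m_0$. This is its only property used in the present section.

\begin{lem}\label{lem:compact}
Along a subsequence, $m^\eps\to m$ and $w^\eps\to\overline w$ weakly on $\hG\times[0,T]$. If $J$ is the restriction of $\overline w$ to the open edges, then $(m,J)$ is a flow with initial density $m_0$. The projection of $m^\eps(t)$ converges to that of $m(t)$ for a.e.\ $t$, and to $m^T$ for $t=T$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Since $m^\eps(t)$ has mass one and $w^\eps\in m^\eps A_\alpha$, weak limits exist. They have the form $m(t)dt$ and $\overline a\,m(t)dt$, with $\overline a\in A_\alpha$. If $\psi$ is continuous, smooth on the edges and independent of $x$ near each vertex, then
\[
\frac d{dt}\int\psi\,m^\eps dx=\int\big((\partial_t\psi+\eps\mu\,\partial^2\psi)m^\eps+\partial\psi\,w^\eps\big)dx .
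\]
The time independent functions of this kind are dense in $C(\Gamma)$. By Ascoli's theorem, the projections converge for every $t$ along a subsequence, and \eqref{cont} holds for such $\psi$. A general test function is a limit of such functions, with uniform convergence of $\psi$ and $\partial_t\psi$, and bounded pointwise convergence of $\partial\psi$ in the open edges. Since $J$ does not charge the vertices, \eqref{cont} follows.
\end{proof}

The main step is a stationary estimate.

\begin{lem}\label{lem:static}
Let $(n^\eps,\omega^\eps)$ be admissible pairs of functions of $x$, with $n^\eps\in W$, which converge weakly on $\hG$ to $(n,\overline\omega)$. Let $\omega$ be the restriction of $\overline\omega$ to the open edges. If $j^\eps=\omega^\eps-\eps\mu\,\partial n^\eps$ is bounded in $L^\infty(\Gamma)$, then
\[
\liminf_{\eps\to0}\cS^\eps(n^\eps,\omega^\eps)\ge\cS(n,\omega).
\]
\end{lem}

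\begin{proof}[Proof of Lemma~\ref{lem:static}]
\emph{Step 1: away from the vertices.} Let $O_\delta$ be the union of the intervals $(2\delta,\ell_\alpha-2\delta)$, and let $\Phi^k(m)=\int_0^mF(\min(y,k))\,dy$. For fixed $k$, \eqref{twoscale} gives $\Phi_\eps(m)\ge\Phi^k(m)-o(1)(1+m)$, uniformly in $m$. We apply Lemma~\ref{A:lsc} and let $k\to\infty$. The lower limit of the contribution of $O_\delta$ to $\cS^\eps(n^\eps,\omega^\eps)$ is then at least its contribution to $\cS_0(n,\omega)$.

\emph{Step 2: a minorant of $\Phi_\eps$.} Fix $\eta>0$ and a real number $b<F_\infty$. Since $\min(\bQ,K)$ is bounded and nondecreasing, we can find $0<r_1<\dots<r_l<r_{l+1}=\infty$ such that the step function
\[
\pi=0\ \text{ on }[0,r_1),\qquad\pi=\min(\bQ(r_k),K)\ \text{ on }[r_k,r_{k+1}),
\]
satisfies $\pi+\eta\ge\min(\bQ,K)$ outside a set of measure at most $\eta$. We claim that, for small $\eps$,
\begin{equation}\label{minorant}
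\Phi_\eps(m)\ge m\big(b+\pi(\eps m)\big)-C_b\qquad\text{for all }m\ge0 .
\end{equation}
Indeed, $\Phi_\eps(m)/m$ is nondecreasing. At $m=r_k/\eps$, it equals $r_k^{-1}\int_0^{r_k}F_\eps(r/\eps)dr$. By Fatou's lemma, the lower limit of this quantity is at least $F_\infty+\bQ(r_k)>b+\pi(r_k)$. This proves \eqref{minorant} for $m\ge r_1/\eps$. Next, choose $m_b$ such that $\Phi(m_b)/m_b>b$. For small $\eps$, we have $\Phi_\eps(m)\ge bm$ when $m\ge m_b$. The remaining values of $m$ are covered by $C_b=|b|m_b$.

\emph{Step 3: near a vertex.} We drop the index $i$. Let $M_\alpha=n(\{\nu_{i\alpha}\})$, let $\beta$ achieve the minimum in $D(M)$, and consider the bounded functions
\[
\hat q_\alpha(r)=q_\alpha\big(\beta_\alpha+\eta+\pi(r)\big).
\]
By the choice of $\pi$ and by \eqref{K}, $(\sum_\alpha p_\alpha\hat q_\alpha(\gamma_\alpha c))^-$ does not exceed the integrand of \eqref{R}, except for $c$ in a set of measure $O(\eta)$. It is also bounded by $\max_\alpha|q_\alpha(0)|$. Therefore, with $C$ independent of $\eta$ and $b$,
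\begin{equation}\label{calib}
\sum_\alpha\mu_\alpha\int_0^{\gamma_\alpha c}\hat q_\alpha(r)\,dr\ge-R(\beta)-C\eta\qquad\text{for all }c\ge0 .
\end{equation}

On each adjacent edge, choose $\delta'\in[\delta,2\delta]$, depending on $\eps$, such that $n^\eps(\delta')\le C/\delta$. Let $\varpi$ be a modulus of continuity of $L$ in $x$. By \eqref{key} and \eqref{minorant}, on $[0,\delta']$,
\[
\sL(x,n^\eps,\omega^\eps)+\Phi_\eps(n^\eps)\ge n^\eps\big(L_\alpha(0)+b-\beta_\alpha-\eta-\varpi(2\delta)\big)-\omega^\eps\,\hat q_\alpha(\eps n^\eps)-C_b .
\]
Since $\omega^\eps=j^\eps+\mu_\alpha\partial(\eps n^\eps)$, the chain rule gives
\[
-\int_0^{\delta'}\omega^\eps\,\hat q_\alpha(\eps n^\eps)\,dx\ge\mu_\alpha\int_0^{\eps n^\eps(0)}\hat q_\alpha(r)\,dr-\|\hat q_\alpha\|_\infty\Big(2\delta\|j^\eps\|_\infty+\frac{C\eps}\delta\Big).
\]
As $n^\eps\in W$, the upper limits of integration have the form $\gamma_\alpha c$ with a common $c$, so \eqref{calib} applies to the sum over $\alpha$. The cluster values of $\int_0^{\delta'}n^\eps dx$ lie between $M_\alpha$ and $n([0,2\delta])$. We let $\eps\to0$ and then $\delta\to0$. The contribution of the vertex is at least
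\[
\sum_\alpha M_\alpha\big(L_\alpha(0)+b\big)-\beta\cdot M-R(\beta)-C\eta=\sum_\alpha M_\alpha\big(L_\alpha(0)+b\big)-D(M)-C\eta .
\]
The intervals $[\delta',2\delta]$ have a nonnegative contribution. We add the result of Step 1, and let $\eta\to0$ and $b\uparrow F_\infty$.
\end{proof}

From now on, $\chi_h(t)=h^{-1}\chi_1(t/h)$, where $\chi_1$ is a smooth probability density supported in $[0,1]$.

\begin{prop}\label{prop:low}
Along the subsequence of Lemma~\ref{lem:compact}, $\liminf_{\eps\to0}\cE^\eps(m^\eps,w^\eps)\ge\cE(m,J)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
The terminal costs converge by Lemma~\ref{lem:compact}. Fix $h>0$ and $t\in[h,T]$, and set $n^\eps=(\chi_h*m^\eps)(t)\in W$ and $\omega^\eps=(\chi_h*w^\eps)(t)$, the convolution being in time. On each edge, the flux $j^\eps=\omega^\eps-\eps\mu\,\partial n^\eps$ satisfies $\partial j^\eps=-(\chi_h'*m^\eps)(t)$, which is bounded in $L^1$. If $\zeta$ is a smooth probability density with compact support in the open edge, then $\int j^\eps\zeta=\int(\omega^\eps\zeta+\eps\mu\,n^\eps\partial\zeta)$ is bounded. Hence $j^\eps$ is bounded in $L^\infty$, and Lemma~\ref{lem:static} applies. Since $\cS^\eps$ is convex and nonnegative, Jensen's inequality and Fatou's lemma give
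\[
\liminf_{\eps\to0}\int_0^T\cS^\eps(m^\eps,w^\eps)\,dt\ge\int_h^T\cS(\chi_h*m,\chi_h*J)\,dt .
\]
As $h\to0$, for a.e.\ $t$, the pair $(\chi_h*m,\chi_h*J)(t)$ converges weakly to $(m,J)(t)$, and its vertex masses $(\chi_h*M_i)(t)$ converge to $M_i(t)$. We conclude by Fatou's lemma, because $\cS_0$ is lower semicontinuous and the $D_i$ are continuous.
\end{proof}

\section{The upper bound}\label{sec:up}

We now approximate an arbitrary flow by viscous flows. These must satisfy the jump conditions, the balance of fluxes at the vertices and the constraint on the drift. A stationary density of small mass will carry all the errors in the flux.

\begin{prop}\label{prop:up}
Let $(m,J)$ be a flow of finite energy, with initial density $m^0$. For small $\eps$, there exist viscous flows $(n^\eps,\omega^\eps)$ such that $n^\eps(0)\ge m^0$ and
\[
\limsup_{\eps\to0}\cE^\eps(n^\eps,\omega^\eps)\le\cE(m,J),\qquad\int_0^T\mathbf d(n^\eps(t),m(t))\,dt\to0 .
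\]
In particular $\int(n^\eps(0)-m^0)\,dx\to0$, since mass is conserved.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
By a diagonal argument, it is enough to obtain the two limits up to an arbitrarily small error.

\emph{Step 1: regularization in time.} Extend the flow by $(m^0,0)$ for $t<0$ and convolve with $\chi_h$. We obtain a flow with the same initial density. As $h\to0$, it converges weakly to $m(t)$ for a.e.\ $t$. Its terminal measure converges to $m^T$, because \eqref{cont} makes the projection weakly continuous in time. By convexity, $\int_0^T\cS\,dt$ increases by at most $Ch$. We may therefore assume that $m$ and $J$ are smooth functions of $t$ for the total variation norm.

Then $\partial J(t)=-\partial_tm(t)$ is a finite measure on each open edge. So $J(t)$ is a function of bounded variation, bounded uniformly in $t$. At the vertices, \eqref{cont} gives
\begin{equation}\label{balance}
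\sum_{\alpha\in\cA_i}\big(J|_{\Gamma_\alpha}(0^+,t)+M_{i\alpha}'(t)\big)=0 .
\end{equation}

\emph{Step 2: choice of the profiles.} Fix $s\in(0,1)$ and set $(m_s,J_s)=(1-s)(m,J)$, with vertex masses $M_i^s=(1-s)M_i$. By convexity, $\cE(m_s,J_s)\le(1-s)\cE(m,J)$.

Let $(\zeta_k)$ be a finite smooth partition of unity on $[0,T]$, and let $M^k_i$ be the componentwise minimum of $M^s_i$ on the support of $\zeta_k$. By Proposition~\ref{prop:cell}, there are profiles $\rho^k_i$ with masses at most $M_i^k$ and $\cD_i(\rho_i^k)\ge D_i(M^k_i)-s$. Set $\rho_i(\cdot,t)=\sum_k\zeta_k(t)\rho^k_i$. If the supports are short enough, the concavity of $\cD_i$ and the continuity of $D_i$ give
\begin{equation}\label{choice}
N_{i\alpha}(t):=\int_0^\infty\rho_{i\alpha}(z,t)\,dz\le M^s_{i\alpha}(t),\qquad\cD_i(\rho_i(\cdot,t))\ge D_i(M^s_i(t))-2s .
\end{equation}
If $F_\infty=\infty$, then $M_i=0$ and all the profiles vanish.

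We remove the mass of the profiles by setting $\tilde m=m_s-\sum_{i,\alpha}N_{i\alpha}\delta_{\nu_{i\alpha}}\ge0$. Regard each edge as a subset of $\R$ and extend $\tilde m$ and $J_s$ by zero. Let $J^{out}$ vanish on the edge and be equal, on the half-line beyond $\nu_{i\alpha}$, to
\[
J^{out}_{i\alpha}(t)=J_s|_{\Gamma_\alpha}(0^+,t)+(M^s_{i\alpha}-N_{i\alpha})'(t).
\]
Then, using \eqref{balance},
\begin{equation}\label{extended}
\partial_t\tilde m+\partial(J_s+J^{out})=0\ \text{ in }\R\times(0,T),\qquad\sum_{\alpha\in\cA_i}\big(J^{out}_{i\alpha}+N_{i\alpha}'\big)=0 .
\end{equation}
Let $B_1$ be a common bound for $|J_s|$, $|J^{out}|$ and $\int|\partial_t\rho_{i\alpha}|\,dz$.

\emph{Step 3: regularization in space.} Let $\theta_\kappa$ be a smooth probability density supported in $[-\kappa,\kappa]$. On $\Gamma_\alpha$, let $y$ be the increasing affine map from $[0,\ell_\alpha]$ onto $[-2\kappa,\ell_\alpha+2\kappa]$, with slope $\lambda=1+4\kappa/\ell_\alpha$. Set
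\[
m_\kappa=\lambda(\theta_\kappa*\tilde m)\circ y,\qquad
w_\kappa=\lambda(\theta_\kappa*J_s)\circ y,\qquad
J_\kappa=\big(\theta_\kappa*(J_s+J^{out})\big)\circ y .
\]
The pair $(m_\kappa,w_\kappa)$ is admissible, and $\partial_tm_\kappa+\partial J_\kappa=0$. Near $\nu_{i\alpha}$, we have $m_\kappa=0$ and $J_\kappa=J^{out}_{i\alpha}$. If $Z_\kappa$ is the set of points within distance $3\kappa$ of an end of their edge, then
\[
|J_\kappa-w_\kappa|\le B_1(\mathbf 1_{Z_\kappa}+C\kappa).
\]

\emph{Step 4: the viscous flow.} Let $\chi:\R_+\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $[0,3\kappa)$. Let $\vartheta$ be a smooth probability density supported in $(0,3\kappa)$. Near $\nu_{i\alpha}$, define
\begin{gather*}
l^\eps=\frac{\chi(x)}\eps\,\rho_{i\alpha}\Big(\frac x\eps,t\Big),\qquad
w_l^\eps=\frac{\chi(x)}\eps\,\mu_\alpha\,\partial_z\rho_{i\alpha}\Big(\frac x\eps,t\Big),\\
\tau^\eps=\vartheta(x)\int_0^\infty(1-\chi(\eps z))\rho_{i\alpha}(z,t)\,dz,\qquad
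k^\eps=\int_x^{3\kappa}\partial_t(l^\eps+\tau^\eps)\,dx',
\end{gather*}
and extend these functions by zero outside $Z_\kappa$. The pair $(l^\eps,w^\eps_l)$ is admissible, $|k^\eps|\le B_1$ and $k^\eps(\nu_{i\alpha},t)=N_{i\alpha}'(t)$. As $\eps\to0$, the functions $\tau^\eps$, $\partial\tau^\eps$ and $\eps\mu\,\partial l^\eps-w_l^\eps$ tend to $0$ uniformly.

Choose $B_0$ such that $B_0\varphi\ge\|m^0\|_\infty+1$, and $B\ge B_0$ such that $c_0B\varphi\ge2B_1$. Let $g_\kappa$ be smooth with values in $[0,1]$, equal to $1$ on $Z_\kappa$ and to $0$ outside $Z_{2\kappa}$. The stationary density announced above is
\[
r_\kappa=(B_0s+Bg_\kappa)\,\varphi,\qquad\int r_\kappa\,dx\le C(s+B\kappa),
\]
where $C$ depends neither on $s$ nor on $\kappa$, and $B$ does not depend on $\kappa$. We set
\[
n^\eps=m_\kappa+l^\eps+\tau^\eps+r_\kappa,\qquad\omega^\eps=J_\kappa+k^\eps+\eps\mu\,\partial n^\eps .
\]
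Each term of $n^\eps(t)$ belongs to $W$. On each edge $\partial_tn^\eps+\partial(J_\kappa+k^\eps)=0$, and the fluxes $J_\kappa+k^\eps$ sum to zero at each vertex by \eqref{extended}. This proves \eqref{viscflow}. Next,
\begin{equation}\label{split}
(n^\eps,\omega^\eps)=(m_\kappa,w_\kappa)+(l^\eps,w_l^\eps)+(r_\kappa+\tau^\eps,e^\eps),
\qquad|e^\eps|\le2B_1\mathbf 1_{Z_\kappa}+CB_1\kappa+o(1),
\end{equation}
where $o(1)$ is uniform as $\eps\to0$. If $\kappa$ and then $\eps$ are small, $|e^\eps|\le c_0r_\kappa$. The three pairs in \eqref{split} are then admissible, and $(n^\eps,\omega^\eps)$ is a viscous flow.

On $Z_\kappa$, we have $r_\kappa\ge m^0$. Outside $Z_\kappa$, $m_\kappa(0)-(1-s)m^0$ tends to $0$ uniformly with $\kappa$, while $r_\kappa\ge sm^0+s$. Hence $n^\eps(0)\ge m^0$ for small $\kappa$. Finally, for every $t\in[0,T]$, $n^\eps(t)$ converges weakly to $m_s(t)+B_0s\varphi$ as $\eps\to0$ and then $\kappa\to0$. The distance to $m$ and the error in the terminal cost are thus $O(s)$ in the limit.

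\emph{Step 5: the energy.} We use \eqref{split} and the subadditivity of $\sL$. The first pair is handled by Jensen's inequality, and the second one by the change of variable $x=\eps z$. With $a$ the velocity of the flow, we obtain, for every $t$,
\begin{equation}\label{kin}
\limsup_{\eps\to0}\int\sL(x,n^\eps,\omega^\eps)\,dx\le\int L(x,a)\,d\tilde m+\sum_{i,\alpha}\int_0^\infty\sL_{i\alpha}(\rho_{i\alpha},\mu_\alpha\partial_z\rho_{i\alpha})\,dz+C(s+B\kappa).
\end{equation}

The function $n^\eps-l^\eps$ is bounded by a constant $C_\kappa$ and converges uniformly to $m_\kappa+r_\kappa$. Moreover,
\[
\int\big(\Phi_\eps(n^\eps)-\Phi_\eps(n^\eps-l^\eps)\big)dx\le\sum_{i,\alpha}\int_0^\infty\!\!\int_0^{\rho_{i\alpha}(z,t)}F_\eps(C_\kappa+r/\eps)\,dr\,dz .
\]
If some profile is nonzero, there is $r_*$, larger than all the values of the profiles, with $P(r_*)<\infty$. For small $\eps$, the last integrand is then bounded by $P(r_*)+1$, and its upper limit is at most $P(r^+)$, which equals $P(r)$ a.e. Therefore
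\begin{equation}\label{cong}
\limsup_{\eps\to0}\int\Phi_\eps(n^\eps)\,dx\le\int\Phi(m_\kappa+r_\kappa)\,dx+\sum_{i,\alpha}\int_0^\infty\rho_{i\alpha}\big(F_\infty+\bQ(\rho_{i\alpha})\big)dz .
\end{equation}
We claim that, uniformly in $t$ as $\kappa\to0$,
\begin{equation}\label{bulk}
\int\Phi(m_\kappa+r_\kappa)\,dx\le\int\Phi(m^{ac})\,dx+F_\infty\,\tilde m^{s}(\hG)+Cs+o(1),
\end{equation}
where $\tilde m^s$ is the singular part of $\tilde m$. If $F_\infty<\infty$, this follows from Jensen's inequality, since $\Phi$ is nondecreasing and $F_\infty$-Lipschitz. If $F_\infty=\infty$, then $m$ is absolutely continuous and $m_\kappa=\lambda'(\theta_\kappa*m)\circ y$, with $\lambda'=(1-s)\lambda\in[1-s,1-s/2]$ for small $\kappa$. By convexity, the left hand side of \eqref{bulk} is at most $\int\Phi(m)\,dx+s\int\Phi(2r_\kappa/s)\,dx$. The last term tends to $s\int\Phi(2B_0\varphi)\,dx$ as $\kappa\to0$, which proves the claim.

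The sum of the right hand sides of \eqref{kin} and \eqref{cong} is thus at most
\[
\cS_0(m(t),J(t))-\sum_i\cD_i(\rho_i(\cdot,t))+Cs+o(1)\le\cS(m(t),J(t))+Cs+o(1),
\]
by \eqref{gain}, \eqref{choice} and the Lipschitz continuity of $D_i$. For fixed $\kappa$, $\cS^\eps(n^\eps,\omega^\eps)$ is bounded uniformly in $t$ and in small $\eps$, so we may integrate in time. We conclude by letting $\kappa\to0$ and then $s\to0$.
\end{proof}

\section{The limit of the MFG system (Proofs of Theorems~\ref{thm1} and~\ref{thm2})}\label{sec:proofs}

\subsection{Convergence to a variational equilibrium}

\begin{lem}\label{lem:VI}
For every viscous flow $(n,\omega)$,
\begin{equation}\label{VIeps}
\cE^\eps(m^\eps,w^\eps)\le\cE^\eps(n,\omega)+\langle\cG[m^\eps],n-m^\eps\rangle-\int v^\eps(0)\big(n(0)-m_0\big)dx .
\end{equation}
Moreover $v^\eps\ge-C$, $\|v^\eps(0)\|_{L^1}\le C$ and $\cE^\eps(m^\eps,w^\eps)\le C$, with $C$ independent of small $\eps$.
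\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:VI}]
Let $f^\eps=\cG[m^\eps]+F_\eps(m^\eps)$. We test the equation of $v^\eps$ with $n(t)\in W$, and \eqref{viscflow} with $v^\eps(t)\in V$. The diffusion terms cancel, and
\[
\int v^\eps(0)n(0)\,dx=\int v_T\,n(T)\,dx+\int_0^T\!\!\int\big(f^\eps n-nH(x,\partial v^\eps)-\omega\,\partial v^\eps\big)dx\,dt .
\]
We have $-nH(x,\partial v^\eps)-\omega\,\partial v^\eps\le\sL(x,n,\omega)$, with equality for $(n,\omega)=(m^\eps,w^\eps)$. We subtract the two relations and use $F_\eps(m^\eps)(n-m^\eps)\le\Phi_\eps(n)-\Phi_\eps(m^\eps)$. This gives \eqref{VIeps}.

Since $f^\eps\ge-C$, the function $-\|v_T\|_\infty-C(T-t)$ is a subsolution of the equation of $v^\eps$. Weak subsolutions lie below weak solutions by \cite[Proposition 4.3]{ADLT}, so $v^\eps\ge-C$. Finally, choose $B$ with $B\varphi\ge m_0+1$. For small $\eps$, $(B\varphi,\eps\mu B\,\partial\varphi)$ is a viscous flow with bounded energy, and \eqref{VIeps} gives
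\[
\cE^\eps(m^\eps,w^\eps)+\int v^\eps(0)(B\varphi-m_0)\,dx\le C .
\]
As $\cE^\eps(m^\eps,w^\eps)$ and $v^\eps$ are bounded from below, the two remaining estimates follow.
\end{proof}

\begin{proof}[Proof of convergence in Theorem~\ref{thm1}]
We extract a subsequence as in Lemma~\ref{lem:compact}, along which $v^\eps(0)$ also converges weakly to a measure $u\ge-C\,dx$ on $\hG$. By Proposition~\ref{prop:low}, $\cE(m,J)<\infty$. By density, $\langle f,m^\eps\rangle\to\langle f,m\rangle$ for every $f\in L^1(0,T;C(\hG))$.

Let $(n,J')$ be a flow of finite energy. We insert in \eqref{VIeps} the viscous flows $(n^\eps,\omega^\eps)$ that Proposition~\ref{prop:up} associates with it. Since $v^\eps\ge-C$ and $n^\eps(0)\ge n^0$,
\[
\liminf_{\eps\to0}\int v^\eps(0)\big(n^\eps(0)-m_0\big)dx\ge\int(n^0-m_0)\,du .
\]
The functions $\cG[m^\eps(t)]$ stay in a compact subset of $C(\hG)$, so $\langle\cG[m^\eps],n^\eps-n\rangle\to0$. For a.e.\ $t$, every cluster point of $m^\eps(t)$ has the same projection as $m(t)$, so $\cG_1[m^\eps(t)]\to\cG_1[m(t)]$ uniformly. By monotonicity,
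\[
\langle\cG_2[m^\eps],n-m^\eps\rangle\le\langle\cG_2[n],n-m^\eps\rangle\to\langle\cG_2[n],n-m\rangle .
\]
Altogether,
\begin{equation}\label{minty}
\limsup_{\eps\to0}\cE^\eps(m^\eps,w^\eps)\le\cE(n,J')+\langle\cG_1[m]+\cG_2[n],n-m\rangle-\int(n^0-m_0)\,du .
\end{equation}
Taking $(n,J')=(m,J)$ and using Proposition~\ref{prop:low}, we see that the energies converge to $\cE(m,J)$. We then replace $(n,J')$ by $(1-s)(m,J)+s(n,J')$ in \eqref{minty}, use the convexity of $\cE$, divide by $s$ and let $s\to0$. This yields \eqref{VI}, with the measure $u$.

It remains to check that $u$ is a function. The stationary flows $(n^0,0)$ give
\[
\int n^0du\le C+C\int\big(n^0+\Phi(n^0)\big)dx\qquad\text{for all nonnegative }n^0\in C(\hG).
\]
Let $Z$ be a compact set of Lebesgue measure zero. Letting $n^0$ decrease to $k\mathbf 1_Z$, we get $k\,u(Z)\le C$ for all $k>0$. Since $u\ge-C\,dx$, it follows that $u(Z)=0$. Hence $u\in L^1(\Gamma)$.
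\end{proof}

\begin{proof}[Proof of uniqueness in Theorem~\ref{thm1}]
Given two equilibria, we use the midpoint of their flows as a competitor in \eqref{VI} for each of them, and add:
\[
\Big[\cE(m_1,J_1)+\cE(m_2,J_2)-2\cE\Big(\frac{m_1+m_2}2,\frac{J_1+J_2}2\Big)\Big]+\frac12\langle\cG_2[m_1]-\cG_2[m_2],m_1-m_2\rangle\le0 .
\]
Both terms are nonnegative, so both vanish. If $\cG_2$ is strictly monotone, then $m_1=m_2$. If $F$ is strictly increasing and unbounded, then $m_1$ and $m_2$ have no singular part and $\Phi$ is strictly convex, so $m_1=m_2$ again. The strict convexity of $L$ then gives $J_1=J_2$.
\end{proof}

\begin{proof}[Proof of strong convergence in Theorem~\ref{thm1}]
The couplings $F_\eps(m)-cm/2$ also satisfy (H), with an unbounded limit. The corresponding energies are $\cE^\eps-\frac c4\|m^\eps\|_{L^2}^2$ and $\cE-\frac c4\|m\|_{L^2}^2$. We apply Proposition~\ref{prop:low} to them. Since $\cE^\eps(m^\eps,w^\eps)\to\cE(m,J)$, we get $\limsup\|m^\eps\|_{L^2}\le\|m\|_{L^2}<\infty$. With the weak convergence, this implies strong convergence.
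\end{proof}

\subsection{Optimal trajectories and waiting costs}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Step 1: the functions $\beta_i$.} Let $\mathcal B$ be the set of measurable $\beta=(\beta_i)_{i\in I}$ such that $\beta_i(t)\in[0,K]^{\cA_i}$ and $R_i(\beta_i(t))\le2K$ a.e. It is nonempty, convex and weakly compact in $L^2$. For a flow $(n,J')$ with velocity $a'$ and vertex masses $M_i^n$, set
\begin{align*}
C_\beta(n,J')&=\langle L(\cdot,a')+f,n\rangle-\sum_i\int_0^T\beta_i\cdot M_i^n\,dt+\int v_T\,dn^T,\\
\Psi(\beta;n,J')&=C_\beta(n,J')-\int u\,n^0dx-\sum_i\int_0^TR_i(\beta_i)\,dt .
\end{align*}
The function $\Psi$ is finite, concave and weakly upper semicontinuous in $\beta\in\mathcal B$, and convex in the flow. If $n$ has mass at most $2$, then \eqref{Dbound} shows that a measurable selection of minimizers in $D_i(M_i^n(t))$, taken in $[0,K]^{\cA_i}$, belongs to $\mathcal B$. Since $F=0$, it follows that
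\[
\max_{\beta\in\mathcal B}\Psi(\beta;n,J')=\cE(n,J')+\langle f,n\rangle-\int u\,n^0dx .
\]
By \eqref{VI}, this quantity is minimal at $(m,J)$. Lemma~\ref{A:fan} provides $\beta\in\mathcal B$ such that
\[
\inf_{(n,J')}\Psi(\beta;n,J')=\max_{\beta'\in\mathcal B}\Psi(\beta';m,J),
\]
the infimum being over the flows of mass at most $2$. The number $\Psi(\beta;m,J)$ is at least the left hand side and at most the right hand side, so it equals both. Hence $\beta_i(t)$ achieves the minimum in $D_i(M_i(t))$ a.e., and $(m,J)$ minimizes $C_\beta(n,J')-\int u\,n^0dx$. The latter functional is positively homogeneous. Comparing $(m,J)$ with $0$ and $2(m,J)$, we see that its minimum is zero:
\begin{equation}\label{cert}
C_\beta(n,J')\ge\int u\,n^0dx\quad\text{for all flows},\qquad C_\beta(m,J)=\int u\,m_0\,dx .
\end{equation}

\emph{Step 2: $u\le U$.} Fix $\eta>0$ and a nonnegative $n^0\in C(\hG)$. By Lemma~\ref{A:select}, there is a measurable family of trajectories $\xi_x$ starting from $x$ with $\mathcal J(\xi_x)\le U(x)+\eta$. Let $n(t)$ be the image of $n^0dx$ by $x\mapsto\xi_x(t)$, the mass at $\nu_i$ being placed at $\nu_{i\alpha}$ for the first $\alpha$ which achieves the minimum in \eqref{Lambda}. Let $J'(t)$ be the image of $\dot\xi_x(t)n^0dx$, restricted to the open edges.

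For a test function $\psi$, the derivative of $\psi(\xi_x(t),t)$ is $\partial_t\psi+\dot\xi_x\partial\psi$ a.e.\ when $\xi_x(t)$ is inside an edge, and $\partial_t\psi$ a.e.\ when it is a vertex. So $(n,J')$ is a flow. By Jensen's inequality, $C_\beta(n,J')\le\int(U+\eta)n^0dx$. Then \eqref{cert} gives $u\le U$ a.e.

\emph{Step 3: conclusion.} The projection of $m$ solves a continuity equation in $\R^d$, with a bounded velocity field which is tangent to the edges and vanishes at the vertices. By Lemma~\ref{A:super}, it is the family of marginals of a probability measure $\Pi$ on the integral curves of this field, and $\Pi$-almost all of these are trajectories in $\Gamma$. By \eqref{cert} and \eqref{Lambda},
\[
\int u\,m_0\,dx=C_\beta(m,J)\ge\int\mathcal J\,d\Pi\ge\int U\,m_0\,dx\ge\int u\,m_0\,dx .
\]
The three inequalities are therefore equalities. They give (ii), (i) and (iii), in this order.
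\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We drop $i$ and $t$, and set $c_\alpha=L_\alpha(0)+f(\nu_{i\alpha},t)$. By Theorem~\ref{thm2}(ii), $\Lambda|M|=\sum_\alpha M_\alpha(c_\alpha-\beta_\alpha)$.

If $\sigma=0$, then $\beta$ is a minimizer in \eqref{D0}. For every $\beta'$ satisfying the constraints of \eqref{D0},
\[
\Lambda|M|\ge\sum_\alpha M_\alpha(c_\alpha-\beta'_\alpha)\ge|M|\min_\alpha(c_\alpha-\beta'_\alpha).
\]
Thus $\Lambda=\max_{\beta'}\min_\alpha(c_\alpha-\beta'_\alpha)$. This is the announced formula, because $q_\alpha(y)$ is the largest $q$ with $H_\alpha(q)\le y-L_\alpha(0)$.

If $\sigma=\infty$, then $R=0$ and $D=0$, so $\beta_\alpha=0$ whenever $M_\alpha>0$. For such an index, $c_\alpha=\Lambda\le\min_{\alpha'}c_{\alpha'}$.
\end{proof}

\subsection{An explicit example}\label{sec:example}

Let $\Gamma$ be a star with $N\ge1$ edges of length one, oriented away from the center, with $\mu_\alpha=1$ and $\gamma_\alpha=1/N$ at the center. The agents like to move toward the center at speed $b>0$:
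\[
L(a)=\tfrac12(a+b)^2,\qquad A_\alpha=[-2b,2b],\qquad\cG=0,\qquad v_T=0,\qquad F_\eps(m)=\sigma\eps m,
\]
with $0<\sigma<\infty$. At the outer vertices, $q_{i\alpha}\ge b$, so $D_i=0$. At the center, $q_\alpha(y)^-=(b-\sqrt{2y})^+$ and $\bQ(r)=\sigma r/2$. Hence
\[
R(\beta,\dots,\beta)=\frac N\sigma\int_{2\beta}^\infty(b-\sqrt y)^+dy .
\]
Let $g(y)=\max\{D(M):|M|=y\}$. By symmetry and convexity, $g(y)=\min_{\beta\ge0}\{\beta y+R(\beta,\dots,\beta)\}$, so that
\[
g(0)=0,\qquad g'(y)=\frac12\Big[\Big(b-\frac{\sigma y}{2N}\Big)^+\Big]^2 .
\]
In Theorem~\ref{thm2}, $\beta(t)$ is a supergradient of $D$ at $M(t)$, and $M(t)$ only charges the indices where $\beta_\alpha(t)$ is maximal. Therefore $\max_\alpha\beta_\alpha(t)$ is a supergradient of $g$ at $|M(t)|$, and
\[
\Lambda(t)=\frac{b^2}2-g'(|M(t)|)\qquad\text{for a.e. }t\text{ such that }M(t)\ne0 .
\]
The vertex has the finite capacity $2Nb/\sigma$: beyond this mass, waiting there costs as much as standing still in an edge. With $\rho=\phi^2$, the layer problem is the ground state problem for a defocusing cubic Schr\"odinger equation with an attractive point interaction; see \cite{KO} for the case of the line.

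The vertex term is active at equilibrium when $T$ is large. Indeed, $L(a)\ge b^2/2+ba$, and \eqref{cont} with $\psi=x$ gives
\[
\cE(m,J)\ge\frac{Tb^2}2-b-\int_0^TD(M(t))\,dt .
\]
The flow in which all the agents run to the center at speed $b$ and wait there, equally shared among the edges, has energy at most $T(b^2/2-g(1))+b/2$. Consequently,
\[
\int_0^TD(M(t))\,dt\ge Tg(1)-\frac{3b}2,\qquad
\Big|\lim_{\eps\to0}\cE^\eps(m^\eps,w^\eps)-T\Big(\frac{b^2}2-g(1)\Big)\Big|\le b .
\]
For large $T$, a Dirac mass forms at the center. As $\sigma$ increases from $0$ to $\infty$, $g(1)$ decreases strictly from $b^2/2$ to $0$. Two different values of $\sigma$ thus give different limit energies for large $T$, although the couplings $\sigma\eps m$ all tend to zero.

\appendix
\section{Some classical results}\label{app}

\begin{lem}[{\cite[Theorems 2.34 and 2.38]{AFP}}]\label{A:lsc}
Let $O$ be an open subset of $\hG$, let $L$ be as in (H), and let $\Phi:\R_+\to\R_+$ be convex and nondecreasing, with slope $F_\infty\in[0,\infty]$ at infinity. On the pairs of measures $(m,am)$ with $m\in\cM$ and $a\in A_\alpha$ on $\Gamma_\alpha$, the functional
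\[
\int_OL(x,a)\,dm+\int_O\Phi(m^{ac})\,dx+F_\infty m^s(O)
\]
is convex and sequentially lower semicontinuous for the weak convergence.
\end{lem}

\begin{lem}[{minimax theorem, \cite{Fan}}]\label{A:fan}
Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\Psi:X\times Y\to\R$ is concave and upper semicontinuous in the first variable and convex in the second one, then $\max_X\inf_Y\Psi=\inf_Y\max_X\Psi$.
\end{lem}

\begin{lem}[{\cite[Propositions 7.47 and 7.50]{BS}}]\label{A:select}
Let $X,Y$ be Polish spaces, let $E\subset X\times Y$ be a Borel set with nonempty sections $E_x$, and let $\mathcal J$ be a bounded Borel function on $E$. Then $U(x)=\inf_{E_x}\mathcal J(x,\cdot)$ is universally measurable. For every $\eta>0$, there is a universally measurable map $x\mapsto\xi_x\in E_x$ with $\mathcal J(x,\xi_x)\le U(x)+\eta$.
\end{lem}

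\begin{lem}[{superposition principle, \cite[Theorem 8.2.1]{AGS}}]\label{A:super}
Let $(m_t)_{t\in[0,T]}$ be a weakly continuous family of probability measures on $\R^d$ which solves $\partial_tm+\operatorname{div}(am)=0$ for a bounded Borel field $a$. There is a probability measure on $C([0,T];\R^d)$, concentrated on the integral curves of $a$, whose marginal at each time $t$ is $m_t$.
\end{lem}

\end{document}
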